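# A short proof of Sart's risk bounds under shape and smoothness constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart has bounded the $\mathbb L^1$ risk of an adaptive wavelet estimator when the density lies in a (weak) Besov class and has $s$-monotone tails dominated by a power law. His bounds hold for large samples, sufficiently regular wavelets and sufficiently large tuning constants. We give a short proof of them, for the same estimator and the same parameters, with the same rates and the same dependence on the radii of the class. The only deviation inequalities used are those of Chernoff and Hoeffding. They give an oracle inequality in which keeping $m$ coefficients costs $\sqrt{mw/n}$, where $w$ is a truncated probability mass. The rates then follow by summing geometric series.

*Key words and phrases.* Besov classes, density estimation, oracle inequality, shape constraints, wavelet methods.

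## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $f$ on $\mathbb R$. We are interested in estimating $f$ in $\mathbb L^1$ when it has Besov smoothness $\alpha$ and when its tails, outside an interval $[a,b]$, are $s$-monotone and decrease at least as fast as $|x|^{-1/\theta}$.

The effect of an unbounded support on the estimation of a smooth density is studied in [JLL04, RBRTM11, GL14, Sar24b]. For shape constraints under the $\mathbb L^1$ loss, see [Bir87, BHM22]. Sart combined the two kinds of assumption, in [Sar24a] for the Hellinger loss and in [Sar24c] for the $\mathbb L^1$ loss. The estimator of [Sar24c] applies the selection rule of [Sar24b] to negative as well as non-negative resolutions. Related penalized rules for $\ell^p$ losses in sequence models are studied in [LMR25].

The main results of [Sar24c] are the upper bounds in its Theorems 6 and 8. The proof given there, the only one we know of, establishes thirteen inequalities at a fixed resolution and combines them in twelve cases. It also draws on several lemmas of [Sar24b], a paper we know only through [Sar24c]. In particular, the central deviation inequality is obtained by adapting a long argument that is not reproduced.

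We prove both theorems without using any result of these papers. Three ideas shorten the argument.

1. We condition on which observations fall in the support of which wavelet. One application of Hoeffding's inequality then covers all the empirical coefficients, including those based on a single observation.
2. We bound the penalty of a set of $m$ coefficients by $\sqrt{mw/n}$, where $w$ is a deterministic truncated mass. After this step, neither the logarithms of the penalty nor its random blocks appear again.
3. We cut the line into shells that do not depend on the resolution, and sum over the resolutions first. Each shell then contributes the smaller of two classical rates, one due to smoothness and one due to shape. The exponents of [Sar24c] are read off where two powers cross.

Several ingredients are borrowed. The estimator and the theorems are Sart's, as is the comparison of criteria leading to (20). Lemma 4 is a variant of his Lemma 2 and Proposition 5. When $w$ is of order one, the bound in the second point occurs in the proof of his Lemma 14. Geometric partitions for monotone densities go back to [Bir87], and [Sar24c] uses such partitions at each resolution. Keeping a decreasing number of large coefficients at the fine resolutions, as in Lemma 5, is an idea of Birgé and Massart [BM00].

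Sections 2 and 3 recall the estimator and the classes. The theorems are stated in Section 4 and proved in Section 5. We do not revisit the lower bounds of [Sar24c].

In all that follows, $n\ge3$, $\log_+x=\log(e+x)$, and $|A|$ is the cardinality of $A$.

## 2. Estimation procedure

### 2.1. The wavelet basis

We use a bi-orthogonal basis from [CDF92]. Its father wavelet is $\phi=\mathbf 1_{[0,1]}$. Its mother wavelet $\psi$ is a step function orthogonal to the polynomials of degree less than $\tau\in\mathbb N^\star$. The duals $\bar\phi,\bar\psi$ are Hölder continuous with exponent $\tau$. All four functions are supported in $[-L,L]$ for some integer $L\ge1$.

Write $g_{j,k}=2^{j/2}g(2^j\cdot-k)$, $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. For every $J_0\in\mathbb Z$, the usual expansion holds in $\mathbb L^1$:
$$f=\sum_k\alpha_{J_0,k}\bar\phi_{J_0,k}+\sum_{j\ge J_0}\sum_k\beta_{j,k}\bar\psi_{j,k}.\tag{1}$$
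We work with the normalized quantities
$$q_{j,k}=2^{-j/2}\alpha_{j,k},\qquad y_{j,k}=2^{-j/2}\beta_{j,k},\qquad v_{j,k}=\|\psi\|_\infty^{-2}\,\mathbb E\big[\psi^2(2^jX_1-k)\big].$$
A hat on any of these coefficients denotes the corresponding empirical mean.

### 2.2. The penalty

Fix $\varsigma,\varrho,\kappa>0$. Let $\widehat{\mathbb Z}_j=\{k:\hat v_{j,k}>0\}$, and for integers $r\ge0$ let
$$\begin{aligned}
\widehat{\mathbb Z}_{j,r,-}&=\{k:\hat v_{j,k}>2^{-r}\},\\
\widehat{\mathbb Z}_{j,r}&=\{k:2^{-r}<\hat v_{j,k}\le2^{-r+1}\},\\
\widehat{\mathbb Z}'_{j,r}&=\{k:2^{-r-2}<\hat v_{j,k}\le2^{-r+3}\}.
\end{aligned}$$
Let $\bar r_j\ge0$ be the largest integer with $2^{-\bar r_j}\ge\min\{1,\varsigma\log((|j|+1)n)/n\}$. Put
$$\hat\lambda_{j,r}=\begin{cases}\min\{|\widehat{\mathbb Z}'_{j,r}|,2^r\}&\text{if }r\le\bar r_j,\\ \min\{|\widehat{\mathbb Z}_j|+\log((|j|+1)n),2^r\}&\text{if }r>\bar r_j.\end{cases}$$
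Set $\xi_{j,r}=\log((|j|+1)(r+1)n)$, $h_{j,r}(0)=0$ and, for $x>0$,
$$h_{j,r}(x)=x\sqrt{\frac{2^{-r}\log_+(\hat\lambda_{j,r}/x)}{n}}+\frac{x\log_+(\hat\lambda_{j,r}/x)}{n}.$$
With $m_r=|K\cap\widehat{\mathbb Z}_{j,r}|$, the penalty of $K\subset\widehat{\mathbb Z}_j$ is
$$\widehat{\mathcal E}_j(K)=\inf_{r_0\ge0}\Bigg\{\sqrt{\frac{|K\cap\widehat{\mathbb Z}_{j,r_0,-}|}{n}}+\sqrt{\frac{\xi_{j,r_0}}n}+\sum_{r>r_0}\bigg[h_{j,r}(m_r)+\sqrt{\frac{m_r2^{-r}\xi_{j,r}}n}+\frac{\xi_{j,r}}n\bigg]\Bigg\}.\tag{2}$$
In accordance with the comment after formula (9) of [Sar24c], the sum is finite: it runs over the $r$ with $\widehat{\mathbb Z}_{j,r}\ne\emptyset$. Including the empty blocks that precede the last non-empty one would change nothing below.

### 2.3. The estimator

Let $\widehat J_0$ be the largest $j\le0$ such that at most $\varrho\log((|j|+1)n)$ of the $\hat\alpha_{j,k}$ are non-zero. Let $\widehat J_1$ be the smallest $j\ge0$ such that any two observations are at least $L2^{1-j}$ apart. For $\widehat J_0\le j\le\widehat J_1$, let $\widehat K_j$ minimize
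$$\mathrm{crit}_j(K)=-\sum_{k\in K}|\hat y_{j,k}|+\kappa\,\widehat{\mathcal E}_j(K)$$
over $K\subset\widehat{\mathbb Z}_j$. Sart's estimator is
$$\hat f=\sum_k\hat\alpha_{\widehat J_0,k}\bar\phi_{\widehat J_0,k}+\sum_{j=\widehat J_0}^{\widehat J_1}\sum_{k\in\widehat K_j}\hat\beta_{j,k}\bar\psi_{j,k}.\tag{3}$$

## 3. Classes of functions

The parameters are $p\in(0,\infty]$, $\alpha\in((1/p-1)_+,\tau)$, an integer $s\in[1,\tau)$, $\theta\in(0,1)$, $R>0$, $M_1,M_2\ge1$ and $a\le b$. We write
$$\delta=\alpha+1-1/p>0.$$
The class $\mathscr F=\mathscr F^{\alpha,s}_{p,\theta}(a,b,R,M_1,M_2)$ consists of the densities that satisfy the following three conditions.

**Smoothness condition.** For all $j\ge0$, $\|y_{j,\cdot}\|_{p,\infty}\le R2^{-j\delta}$. Here $\|x\|_{p,\infty}=\sup_{t>0}t\,|\{k:|x_k|\ge t\}|^{1/p}$ if $p<\infty$, and $\|x\|_{\infty,\infty}=\|x\|_\infty$. When $p=1$, the $\ell^1$ norm replaces the weak norm.

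**Shape constraint.** The functions $f(a-\cdot)$ and $f(b+\cdot)$ are $s$-monotone on $(0,\infty)$. For $s=1$ this means non-increasing. For $s\ge2$, a function $g$ is $s$-monotone if $(-1)^ig^{(i)}$ exists and is non-negative, non-increasing and convex for $0\le i\le s-2$.

**Tail dominance condition.** Let $F_{j,k}=\mathbb P(|2^jX_1-k|\le1/2)$. For all $j\ge0$ and $t>0$,
$$|\{k:F_{j,k}\ge t\}|\le M_1t^{-\theta}2^{j(1-\theta)}.\tag{4}$$
The same bound holds with $M_2$ in place of $M_1$ if only the indices $k\le2^ja-1/2$ and $k\ge2^jb+1/2$ are counted.

## 4. Main results

In both theorems, the parameters are as in Section 3. The tuning constants satisfy $\varsigma\ge64$, $\varrho\ge2$ and $\kappa\ge\kappa_0$, where $\kappa_0$ depends only on the basis. The factor $c$ depends only on $p,\alpha,s,\theta,\kappa$ and the basis. The threshold $n_0$ may also depend on $\varsigma,\varrho,R,M_1,M_2$ and $b-a$.

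### 4.1. More smoothness than shape

Put $\theta_0=\alpha/(\alpha+\delta)$ and
$$\Delta=(1-\theta)(\alpha+s+1)+(2s+1)\theta\delta=1-\theta/p+\alpha+s-2s\theta/p+s\theta+2\alpha s\theta.$$
Define
$$(\gamma,\beta_1,\beta_2,M)=\begin{cases}\left(\dfrac{\alpha}{2\alpha+1},\ \dfrac1{2\alpha+1},\ \dfrac{\delta}{(1-\theta)(2\alpha+1)},\ M_1\right)&\text{if }\theta\le\theta_0,\\[3mm]
\left(\dfrac{\alpha(1-\theta)+s\theta\delta}{\Delta},\ \dfrac{(s+1)(1-\theta)}{\Delta},\ \dfrac{(s+1)\delta}{\Delta},\ M_2\right)&\text{if }\theta>\theta_0.\end{cases}$$
Let $\nu_n=1$ if $\theta\ne\theta_0$, $\nu_n=\log n$ if $\theta=\theta_0\ne1/2$, and $\nu_n=\log^{2\gamma}n$ if $\theta=\theta_0=1/2$. Note that $\theta_0=1/2$ exactly when $p=1$.

**Theorem 1** (Theorem 6 of [Sar24c]). *If $\alpha>s$, then for all $n\ge n_0$,*
$$\sup_{f\in\mathscr F}\mathbb E\|f-\hat f\|_1\le c\Big[R^{\beta_1}M^{\beta_2}\nu_nn^{-\gamma}+M_2^{(s+1)/(2s\theta+1)}n^{-(s\theta+1-\theta)/(2s\theta+1)}\Big].\tag{5}$$

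### 4.2. At least as much shape as smoothness

**Theorem 2** (Theorem 8 of [Sar24c]). *Suppose that $s\ge\alpha$, that $M_1=M_2=M$, and that $b>a$ if $s>\alpha$. Then for all $n\ge n_0$,*
$$\sup_{f\in\mathscr F}\mathbb E\|f-\hat f\|_1\le c\Big[\big(R(b-a)^\delta\big)^{1/(2\alpha+1)}+(\log_+R+\log_+M)\mathbf 1_{s=\alpha}\Big]n^{-\alpha/(2\alpha+1)}.$$

## 5. Proofs of Theorems 1 and 2

Fix $f\in\mathscr F$. The sign $\lesssim$ hides a factor with the same dependence as $c$ in Section 4. The letter $C$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the same parameters as $n_0$, but not on $f$.

A term is *negligible* if it is $o(n^{-\alpha/(2\alpha+1)})$, and $\omega_n$ denotes any such term. Negligible terms are absorbed in both theorems by increasing $n_0$, since $\gamma\le\alpha/(2\alpha+1)$ in Theorem 1 (see Section 5.2.3). We set $J=\lfloor\log^2n\rfloor$.

### 5.1. Preliminary results

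The results stated here are proved in Section 5.3.

Let $I_{j,k}=[2^{-j}(k-L),2^{-j}(k+L)]$. At a given resolution, a point belongs to at most $L'=2L+1$ of these intervals. Since $\psi$ is a step function, there is $c_\psi>0$ such that $\psi^2\ge c_\psi\|\psi\|_\infty^2$ wherever $\psi\ne0$. Consequently,
$$\sum_kv_{j,k}\le L',\qquad|y_{j,k}|\lesssim v_{j,k}\le\mathbb P(X_1\in I_{j,k}),\tag{6}$$
and the same holds for the empirical versions.

We attach to each $A\subset\mathbb Z$ a *mass* and a *cost*:
$$w_j(A)=\sum_{l\in\mathbb Z}\min\Big\{v_{j,l},\ \sup_{k\in A}v_{j,k}\Big\},\qquad
\mathcal C_j(A)=\inf_{K\subset A\text{ finite}}\Bigg\{\sum_{k\in A\setminus K}|y_{j,k}|+\sqrt{\frac{|K|\,w_j(A)}n}\Bigg\}.$$
Both are zero for $A=\emptyset$. We always have $w_j(A)\le L'$ and, for finite $A$,
$$\mathcal C_j(A)\le\min\Big\{\sqrt{|A|w_j(A)/n},\ \sum_{k\in A}|y_{j,k}|\Big\}.\tag{7}$$
Let $U_j$ be the infimum of $\sum_{A\in\mathcal P}\mathcal C_j(A)$ over all partitions $\mathcal P$ of $\mathbb Z$. This number is deterministic.

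**Proposition 3.** *For $n\ge n_0$, $\ \mathbb E\|f-\hat f\|_1\lesssim\sum_{|j|\le J}U_j+\omega_n$.*

The assumptions on the tails enter through the next lemma. Let $d(x)$ be the distance from $x$ to $[a,b]$, and let $d_{j,k}$ be the distance from $I_{j,k}$ to $[a,b]$. Put
$$\mu(T)=\min\big\{1,\ M_2^{1/\theta}T^{-(1-\theta)/\theta}\big\}.$$

**Lemma 4.** *Let $T>0$. Then $f(x)\le\mu(T)/T$ whenever $d(x)\ge T$, and $\mathbb P(d(X_1)\ge T)\lesssim\mu(T)$. Moreover, for all $j\in\mathbb Z$,*
$$\sum_{k:\,d_{j,k}\ge T}|y_{j,k}|\lesssim\mu(T)(2^jT)^{-s}.\tag{8}$$

The smoothness condition yields the classical rate for a region of length $T$ and mass $w$, namely
$$S(T,w)=\big(RT^\delta(w/n)^\alpha\big)^{1/(2\alpha+1)}.$$

**Lemma 5.** *Let $T,w>0$. If the sets $A_j$ satisfy $|A_j|\lesssim2^jT$ and $w_j(A_j)\lesssim w$ for all $j\ge0$, then $\sum_{j\ge0}\mathcal C_j(A_j)\lesssim S(T,w)$.*

Finally, let $x,x',t,t'>0$, and let $u$ run over a geometric progression of ratio 2. Then
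$$\sum_u\min\{xu^t,\ x'u^{-t'}\}\le c(t,t')\,x^{t'/(t+t')}\,(x')^{t/(t+t')}.\tag{9}$$
Indeed, the product of powers on the right is the common value of the two terms at the point where they cross, and the series is geometric on either side of that point.

### 5.2. Proofs of the theorems

#### 5.2.1. Summing over the resolutions

Let $\ell>0$ satisfy $\ell\ge b-a$. It will be chosen in terms of $R$, $\delta$ and $b-a$. Below, $T$ runs over $\{\ell,2\ell,4\ell,\dots\}$. At each resolution we partition $\mathbb Z$ into a core and shells:
$$A_j^\circ=\{k:d_{j,k}<\ell\},\qquad A_{j,T}=\{k:T\le d_{j,k}<2T\}.$$
As $T\ge b-a$, we have $|\{k:d_{j,k}<2T\}|\lesssim1+2^jT$. For $k\in A_{j,T}$, Lemma 4 and (6) give
$$v_{j,k}\lesssim\mu(T)\min\{1,(2^jT)^{-1}\}.$$
Splitting the sum that defines the mass according to whether $d_{j,l}<T$, we get
$$w_j(A_{j,T})\lesssim(1+2^jT)\,\mu(T)\min\{1,(2^jT)^{-1}\}+\mathbb P(d(X_1)\ge T)\lesssim\mu(T).$$

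By (7), a shell with $2^jT<1$ costs $\lesssim\sqrt{\mu(T)/n}$, and a core with $j<0$ or $2^j\ell<1$ costs $O(n^{-1/2})$. Since $\sum_T\sqrt{\mu(T)}\le C$, the total of these costs over $|j|\le J$ is $O(Jn^{-1/2})$, which is negligible. By Lemma 5, the other cores cost $\lesssim S(\ell,1)$ in total.

For the shells with $2^jT\ge1$, inequalities (7) and (8) give
$$\mathcal C_j(A_{j,T})\lesssim\min\big\{2^{j/2}V(T),\ \mu(T)(2^jT)^{-s}\big\},\qquad\text{where }V(T)=\sqrt{T\mu(T)/n}.\tag{10}$$
Fix $T$. By (9), the sum of these costs over all $j$ is at most of order
$$H(T)=\big(\mu(T)^{s+1}n^{-s}\big)^{1/(2s+1)}.$$
Their sum over $j<0$ is also $\lesssim V(T)$. Their sum over $j\ge0$ is also $\lesssim S(T,\mu(T))$, by Lemma 5. Therefore
$$\sum_{-J\le j<0}U_j\lesssim\sum_T\min\{V(T),H(T)\}+\omega_n,\tag{11}$$
$$\sum_{0\le j\le J}U_j\lesssim S(\ell,1)+\sum_T\min\{S(T,\mu(T)),H(T)\}+\omega_n.\tag{12}$$

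#### 5.2.2. Proof of Theorem 2

Up to $T=M^{1/(1-\theta)}$ we have $\mu(T)=1$, and beyond this point $\mu(T)$ decreases geometrically. Proposition 3, (11) and (12) thus bound the risk by a multiple of
$$S(\ell,1)+\sum_TH(T)+\omega_n\lesssim S(\ell,1)+\log_+\big(M^{1/(1-\theta)}/\ell\big)\,n^{-s/(2s+1)}+\omega_n.$$
If $s>\alpha$, take $\ell=b-a$. The middle term is then negligible. If $s=\alpha$, take $\ell=\max\{b-a,R^{-1/\delta}\}$. Then $R\ell^\delta\le R(b-a)^\delta+1$, and the logarithm is $\lesssim\log_+R+\log_+M$. ∎

#### 5.2.3. Proof of Theorem 1

Replacing $M_2$ by $\min\{M_1,M_2\}$ leaves $\mathscr F$ unchanged and does not increase the right-hand side of (5). We may therefore assume $M_2\le M_1$. Take $\ell=1+b-a$, and put
$$\eta=\theta\delta-\alpha(1-\theta),\qquad\chi=(s+1)(1-\theta).$$
The sign of $\eta$ is that of $\theta-\theta_0$. By the definition of $\mu$,
$$\begin{aligned}
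V(T)^2&\le M_2^{1/\theta}\,n^{-1}\,T^{(2\theta-1)/\theta},\\
S(T,\mu(T))^{2\alpha+1}&\le RM_2^{\alpha/\theta}\,n^{-\alpha}\,T^{\eta/\theta},\\
H(T)^{2s+1}&\le M_2^{(s+1)/\theta}\,n^{-s}\,T^{-\chi/\theta}.
\end{aligned}\tag{13}$$
Let $T_n=n^{\theta/(1-\theta)}$. There are $\lesssim\log n$ values $T\le T_n$, and $\sum_{T>T_n}(H(T)+\mu(T))=O(1/n)$.

*Negative resolutions.* If $\theta\le1/2$, then $V(T)=O(n^{-1/2})$. Splitting the sum at $T_n$ shows that (11) is negligible.

If $\theta>1/2$, apply (9). Let $x$ be the common value of the bounds on $V$ and $H$ where they cross. To eliminate $T$, raise the first line of (13) to the power $\chi$, raise the third to the power $2\theta-1$, and multiply. This gives
$$x^{2s\theta+1}=M_2^{s+1}n^{-(s\theta+1-\theta)},$$
so $x$ is the second term of (5).

It remains to bound $\sum_{0\le j\le J}U_j$ by a multiple of the first term.

*Case $\theta>\theta_0$.* Apply (9) to the sum in (12). Raising the second line of (13) to the power $\chi$ and the third to the power $\eta$, we find that the crossing value satisfies
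$$x^{(2\alpha+1)\chi+(2s+1)\eta}=R^{\chi}M_2^{(s+1)\delta}n^{-(\alpha\chi+s\eta)}.$$
The exponent on the left is $\Delta$, and $\alpha\chi+s\eta=\alpha(1-\theta)+s\theta\delta$. Hence $x=R^{\beta_1}M_2^{\beta_2}n^{-\gamma}$. The same formula shows that $\gamma$ lies strictly between $s/(2s+1)$ and $\alpha/(2\alpha+1)$. Thus $S(\ell,1)\le x$ for $n\ge n_0$.

*Case $\theta=\theta_0$.* Now $\eta=0$ and $\alpha/\theta=\delta/(1-\theta)$. Hence $S(T,\mu(T))\le R^{\beta_1}M_1^{\beta_2}n^{-\gamma}$ for every $T$. Splitting the sum in (12) at $T_n$ gives the bound $R^{\beta_1}M_1^{\beta_2}n^{-\gamma}\log n$, which absorbs $S(\ell,1)$ for $n\ge n_0$.

When $p=1$ and $\theta=1/2$, a smaller power of $\log n$ is needed. In this case $V(T)\le M_2n^{-1/2}$. For $j\ge0$ and $n\ge n_0$, (7) and (10) give
$$U_j\lesssim\sqrt{2^j\ell/n}+2^{j/2}\sum_{T\le T_n}V(T)+\sum_{T>T_n}\mu(T)\lesssim2^{j/2}M_1n^{-1/2}\log n.$$
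Also $U_j\le\|y_{j,\cdot}\|_1\le R2^{-j\alpha}$. By (9), $\sum_{j\ge0}U_j\lesssim R^{\beta_1}(M_1^2n^{-1}\log^2n)^\gamma$. This is the required bound, since $\beta_2=2\gamma$ here.

*Case $\theta<\theta_0$.* We replace the shells by level sets of $v_{j,\cdot}$. Let $j\ge0$. Since $v_{j,k}\le\sum_{|l-k|\le L}F_{j,l}$, condition (4) yields
$$|\{k:v_{j,k}>t\}|\lesssim M_12^{j(1-\theta)}t^{-\theta},\qquad\sum_k\min\{v_{j,k},t\}\lesssim M_1(2^jt)^{1-\theta}.$$
The second bound is the integral of the first. Put $T_0=M_1^{1/(1-\theta)}$ and
$$B_{j,0}=\{k:2^jT_0v_{j,k}>1\},\qquad B_{j,i}=\{k:2^{-i}<2^jT_0v_{j,k}\le2^{1-i}\}\quad(i\ge1).$$
The remaining indices have $v_{j,k}=0$ and cost nothing. For all $i\ge0$ we have $|B_{j,i}|\lesssim2^jT_02^{i\theta}$ and $w_j(B_{j,i})\lesssim2^{-i(1-\theta)}$. As $\eta<0$, Lemma 5 gives
$$\sum_{j\ge0}U_j\lesssim\sum_{i\ge0}S\big(T_02^{i\theta},2^{-i(1-\theta)}\big)=S(T_0,1)\sum_{i\ge0}2^{i\eta/(2\alpha+1)}\lesssim R^{\beta_1}M_1^{\beta_2}n^{-\gamma}.$$

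In each case, Proposition 3 completes the proof. ∎

### 5.3. Proofs of Section 5.1

#### 5.3.1. Proof of Lemma 4

We treat the right tail, the left one being symmetric. The interval $[b,b+T]$ contains at least $2^jT-2$ intervals $[2^{-j}(k-1/2),2^{-j}(k+1/2)]$, each of probability at least $2^{-j}f(b+T)$. If $f(b+T)>0$, the tail condition gives
$$2^jT-2\le M_22^jf(b+T)^{-\theta}.$$
Letting $j\to\infty$ shows that $f(b+T)\le(M_2/T)^{1/\theta}$. Monotonicity also gives $f(b+T)\le1/T$. This proves the first assertion, and the second follows by integration.

For $0\le i\le s-1$, let $g_i=(-1)^if^{(i)}(b+\cdot)$, where the last derivative is a right derivative if $s\ge2$. These functions are non-negative and non-increasing. For $i\ge1$,
$$g_i(x)\le\frac2x\int_{x/2}^xg_i\le\frac2x\,g_{i-1}(x/2).$$
Hence $g_{s-1}(T)\lesssim T^{1-s}g_0(2^{1-s}T)\lesssim T^{-s}\mu(T)$.

Since $\psi$ has at least $s$ vanishing moments, it has an $s$-fold primitive $\Psi$ supported in $[-L,L]$. Suppose that $I_{j,k}\subset[b+T,\infty)$. Integrate by parts $s$ times, the last time in the Stieltjes sense. This bounds $|y_{j,k}|$ by $2^{-js}\|\Psi\|_\infty$ times the variation of $g_{s-1}$ on $I_{j,k}-b$. These variations add up to at most $L'g_{s-1}(T)$, which gives (8). ∎

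#### 5.3.2. Proof of Lemma 5

For $j\ge0$, the smoothness condition implies
$$\sum_{k\in A}|y_{j,k}|\lesssim R2^{-j\delta}|A|^{1-1/p}\qquad\text{if }p\ge1\text{ and }A\text{ is finite},\tag{14}$$
$$\sum_k\min\{|y_{j,k}|,u\}\lesssim(R2^{-j\delta})^pu^{1-p}\qquad\text{if }p<1\text{ and }u>0.\tag{15}$$
For $p=1$, (14) is the assumption. For $p>1$, it holds because the $i$-th largest term is at most $R2^{-j\delta}i^{-1/p}$. To get (15), integrate the bound $|\{k:|y_{j,k}|>t\}|\le(R2^{-j\delta}/t)^p$ over $(0,u)$.

Write $S=S(T,w)$. Define $D>0$ by $RT^\delta D^{-\alpha}=\sqrt{Dw/n}$, and note that both sides equal $S$. Put $x_j=2^jT/D$, so that
$$R2^{-j\delta}=S\,D^{1/p-1}x_j^{-\delta}.$$

- If $x_j\le1$, take $K=A_j$. The cost is $\lesssim Sx_j^{1/2}$.
- If $x_j>1$ and $p\ge1$, take $K=\emptyset$. By (14), the cost is $\lesssim Sx_j^{-\alpha}$.
- If $x_j>1$ and $p<1$, put $N=Dx_j^{-p\delta}$ and $u=R2^{-j\delta}N^{-1/p}$. The set $K=\{k\in A_j:|y_{j,k}|>u\}$ has at most $N$ elements. By (15), the cost is
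$$\lesssim R2^{-j\delta}N^{1-1/p}+\sqrt{Nw/n}=S\big(x_j^{-p\delta}+x_j^{-p\delta/2}\big).$$

Summing these geometric series proves the lemma. ∎

#### 5.3.3. Small coefficients

Proposition 3 relies on three lemmas. The first is only used for remainder terms. Put $\delta'=\min\{\delta,1/2\}$ and $\zeta=\min\{1/2,\alpha/(\alpha+1)\}$, and note that $\zeta>\alpha/(2\alpha+1)$.

**Lemma 6.** *Every interval of length $t$ has probability at most $Ct^{\delta'}$. Moreover, for all $j\in\mathbb Z$ and $\varepsilon>0$,*
$$\sum_{k:\,v_{j,k}\le\varepsilon}|y_{j,k}|\le C\varepsilon^\zeta.\tag{16}$$

*Proof.* Integrate (1), with $J_0=0$, over a dyadic interval of length $2^{-j}\le1$. By bi-orthogonality, the resolutions $i\ge j$ contribute nothing. Since $|y_{i,k}|\le R2^{-i\delta}$, the integral is at most
$$C2^{-j}\Big(1+\sum_{0\le i<j}2^{i(1-\delta)}\Big)\le C2^{-j\delta'}.$$
An interval of length $t\le1$ is covered by two such dyadic intervals of length less than $2t$. The first claim follows.

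By (6), it suffices to prove (16) for $\varepsilon\le1$. Each term of the sum is $\lesssim\varepsilon$. Let $T=2^{-j}\varepsilon^{-1/2}$. The indices with $d_{j,k}\ge T$ contribute $\lesssim\varepsilon^{1/2}$ by (8). So do those with $0<d_{j,k}<T$, because there are $\lesssim\varepsilon^{-1/2}$ of them.

At most $C(1+2^j)$ indices have $d_{j,k}=0$. If $2^j\le\varepsilon^{-1/(\alpha+1)}$, they contribute at most $C\varepsilon^{\alpha/(\alpha+1)}$. Otherwise $j\ge0$, and they contribute at most $C2^{-j\alpha}$ by (14), or at most $C2^{-jp\delta}\varepsilon^{1-p}$ by (15). In either case this is again at most $C\varepsilon^{\alpha/(\alpha+1)}$. ∎

#### 5.3.4. The size of the penalty

Here and in Section 5.3.5, we fix $|j|\le J$ and drop the index $j$. Constants $c_1,c_2,\dots$ depend only on the basis. We write $e_n=n^{-1/2}\log^2n$.

The blocks $\widehat{\mathbb Z}_r$, $r\ge1$, partition $\widehat{\mathbb Z}$. By (6), $|\widehat{\mathbb Z}_r|\le L'2^r$. A non-zero $\hat v_k$ is at least $c_\psi/n$, so the non-empty blocks satisfy $2^r\le2n/c_\psi$. For $K\subset\widehat{\mathbb Z}$, define
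$$\pi(K)=\sum_{r\ge1}h_r\big(|K\cap\widehat{\mathbb Z}_r|\big).$$
The function $h_r$ is non-decreasing and $h_r(x)/x$ is non-increasing. Hence $\pi$ is monotone and subadditive.

**Lemma 7.** *Let $K\subset\widehat{\mathbb Z}$. Suppose that $\max\{|\widehat{\mathbb Z}_r|,\hat\lambda_r\}\le w2^r$ for every block $\widehat{\mathbb Z}_r$ that meets $K$. Then $\pi(K)\le c_1\sqrt{|K|w/n}$. Moreover, for every $K\subset\widehat{\mathbb Z}$,*
$$c_2^{-1}\pi(K)\le\widehat{\mathcal E}(K)\le\pi(K)+c_2e_n.\tag{17}$$

*Proof.* For the first claim we may assume $m=|K|\ge1$. Let $m_r=|K\cap\widehat{\mathbb Z}_r|$ and $x_r=w2^r/m$, so that $m_r\le m\min\{1,x_r\}$. Suppose that $m_r>0$. Using $1/n\le(2/c_\psi)2^{-r}$, and $1\le\log_+z\le c_3z^{1/4}$ for $z\ge1$, we get
$$h_r(m_r)\le c_4\sqrt{2^{-r}/n}\;m_r^{3/4}(w2^r)^{1/4}\le c_4\sqrt{mw/n}\,\min\{x_r^{1/2},x_r^{-1/4}\}.$$
The first claim follows from (9).

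The value $w=L'$ is always admissible. Hence, for every $r_0\ge0$,
$$\pi(K)\le c_1\sqrt{L'\,|K\cap\widehat{\mathbb Z}_{r_0,-}|/n}+\sum_{r>r_0}h_r(m_r).$$
This gives the left inequality in (17). For the right one, take $r_0=0$ in (2), for which $\widehat{\mathbb Z}_{0,-}=\emptyset$. There are at most $c_5\log n$ non-empty blocks, and each satisfies $m_r2^{-r}\le L'$ and $\xi_r\le c_5\log n$. ∎

#### 5.3.5. A deviation inequality

Let $E_k=\{x:\psi(2^jx-k)\ne0\}$ and $P_k=\mathbb P(X_1\in E_k)$. Let $N_k$ be the number of observations in $E_k$. Then
$$v_k\le P_k,\qquad c_\psi N_k\le n\hat v_k\le N_k.$$
We centre $\hat y_k$ at
$$\tilde y_k=\frac{N_k}{nP_k}\,y_k\qquad(\tilde y_k=0\text{ if }P_k=0).$$

**Lemma 8.** *Let $\varepsilon_0=16(\log n)/n$. On an event $\Omega_j$ of probability at least $1-c_6/n$,*
$$v_k/2\le\hat v_k\le2v_k\quad\text{for all $k$ with }\max\{v_k,\hat v_k\}\ge\varepsilon_0,\tag{18}$$
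$$\sum_{k\in K}|\hat y_k-\tilde y_k|\le c_6\big(\pi(K)+e_n\big)\quad\text{for all }K\subset\widehat{\mathbb Z}.\tag{19}$$

*Proof.* The variable $\hat v_k$ is a mean of $n$ independent variables with values in $[0,1]$. Let $u>0$ and $z=v_k/u$. Chernoff's inequality states that $(ze^{1-z})^{nu}$ bounds $\mathbb P(\hat v_k\ge u)$ if $z\le1$, and bounds $\mathbb P(\hat v_k\le u)$ if $z\ge1$. Therefore
$$\mathbb P\big(\hat v_k\ge\max\{2v_k,\varepsilon_0\}\big)\le\frac{ev_k}{\varepsilon_0}\Big(\frac{\sqrt e}2\Big)^{n\varepsilon_0-1}\le\frac{c_7v_k}n.$$
If $v_k\ge\varepsilon_0$, we also have
$$\mathbb P(\hat v_k\le v_k/2)\le(2/e)^{n\varepsilon_0/2}\le n^{-2}\le v_k/n.$$
Summing over $k$ with (6) shows that (18) fails with probability at most $c_8/n$.

Now fix a residue class $\Lambda$ modulo $L'$. The sets $E_k$, $k\in\Lambda$, are disjoint. Condition on all the indicators $\mathbf 1_{X_i\in E_k}$, for $i\le n$ and $k\in\Lambda$. The observations remain independent, and for $k\in\Lambda$ the conditional mean of $\hat y_k$ is $\tilde y_k$.

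For $r\ge1$, let $G_r$ be the set of $k\in\Lambda$ such that
$$n2^{-r}<N_k\le2n2^{-r}/c_\psi$$
and, if $r\le\bar r$, such that in addition $2^{-r-1}<v_k\le2^{-r+2}$. These sets are fixed by the conditioning. At most $c_9\log n$ of them are non-empty. Since $\sum_{k\in\Lambda}N_k\le n$, we have $|G_r|\le\min\{2^r,n\}$.

Hoeffding's inequality [Hoe63] states that a sum of $N$ independent variables with values in $[-B,B]$ exceeds its mean by more than $B\sqrt{2Nt}$ with probability at most $e^{-t}$. Take $K\subset G_r$ of size $m\ge1$ and signs $\epsilon_k=\pm1$. Conditionally, $n\sum_{k\in K}\epsilon_k\hat y_k$ is such a sum, with $B=\|\psi\|_\infty$ and $N\le2mn2^{-r}/c_\psi$. There are at most $(2e|G_r|/m)^m$ choices of $K$ and of the signs. We take
$$t=m\log(2e|G_r|/m)+3\log n$$
and apply a union bound over these choices and over $m$ and $r$. We then remove the conditioning and take a union bound over $\Lambda$. With probability at least $1-c_{10}/n$, all these sets $K$ satisfy
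$$\sum_{k\in K}|\hat y_k-\tilde y_k|\le c_{11}\Bigg[m\sqrt{\frac{2^{-r}\log_+(|G_r|/m)}n}+\sqrt{\frac{\log n}n}\Bigg],$$
where we used $m2^{-r}\le1$. Let $\Omega_j$ be the event on which this and (18) both hold.

We claim that on $\Omega_j$,
$$\widehat{\mathbb Z}_r\cap\Lambda\subset G_r\qquad\text{and}\qquad|G_r|\le\hat\lambda_r.$$
For $r>\bar r$, this follows from $c_\psi N_k\le n\hat v_k\le N_k$ and $G_r\subset\widehat{\mathbb Z}$. For $1\le r\le\bar r$, we have $2^{-r}\ge4\varepsilon_0$ because $\varsigma\ge64$. Then (18) shows that the elements of $\widehat{\mathbb Z}_r$ satisfy the additional condition on $v_k$, and that $G_r\subset\widehat{\mathbb Z}'_r$. This proves the claim.

Given any $K\subset\widehat{\mathbb Z}$, the part $K\cap\widehat{\mathbb Z}_r\cap\Lambda$ therefore contributes at most
$$c_{11}\Big[h_r\big(|K\cap\widehat{\mathbb Z}_r|\big)+\sqrt{(\log n)/n}\Big]$$
to the left-hand side of (19). Summing over $\Lambda$ and over the non-empty blocks ends the proof. ∎

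#### 5.3.6. Proof of Proposition 3

Set $\widehat K_j=\emptyset$ for $j>\widehat J_1$. For $j\ge\widehat J_0$, let
$$\mathcal L_j=\sum_{k\in\widehat K_j}|\hat y_{j,k}-y_{j,k}|+\sum_{k\notin\widehat K_j}|y_{j,k}|.$$
By (1) and (3),
$$\|f-\hat f\|_1\lesssim\sum_k|\hat q_{\widehat J_0,k}-q_{\widehat J_0,k}|+\sum_{j\ge\widehat J_0}\mathcal L_j.$$
Put $\widehat J=\max\{\widehat J_1,-\widehat J_0\}$ and $\Omega=\{\widehat J\le J\}\cap\bigcap_{|j|\le J}\Omega_j$. The first three steps bound the loss on $\Omega$.

*Step 1: a single resolution.* Fix $j\in[\widehat J_0,J]$ and drop it from the notation. Let
$$\kappa_0=2c_2c_6,\qquad Y=\|\tilde y-y\|_1+c_6e_n.$$
By (17) and (19), every $K\subset\widehat{\mathbb Z}$ satisfies $\sum_{k\in K}|\hat y_k-y_k|\le(\kappa/2)\widehat{\mathcal E}(K)+Y$. If $j\le\widehat J_1$, the minimality of $\mathrm{crit}(\widehat K)$ then gives, for every such $K$,
$$\begin{aligned}
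\mathcal L&\le\|y\|_1-\sum_{k\in\widehat K}|\hat y_k|+2\sum_{k\in\widehat K}|\hat y_k-y_k|\\
&\le\|y\|_1+\mathrm{crit}(\widehat K)+2Y\\
&\le\sum_{k\notin K}|y_k|+2\kappa\,\widehat{\mathcal E}(K)+3Y.
\end{aligned}\tag{20}$$

Let $W=\widehat{\mathbb Z}_{\bar r,-}$. For $k\notin W$, we have $\hat v_k\le2^{-\bar r}\le4\varsigma(\log n)/n$. By (18), such a $k$ satisfies $v_k\le\varepsilon_1$, where $\varepsilon_1=8\varsigma(\log n)/n$. Thus (16) gives
$$\sum_{k\notin W}|y_k|\le C\varepsilon_1^\zeta.$$

Take any partition $\mathcal P$ of $\mathbb Z$ and any finite sets $K_A\subset A$, $A\in\mathcal P$. Suppose that $K_A\cap W$ meets $\widehat{\mathbb Z}_r$. Then $1\le r\le\bar r$, so $2^{-r-2}\ge\varepsilon_0$. By (18), $v_l>2^{-r-3}$ for every $l\in\widehat{\mathbb Z}'_r$, and one such $l$ belongs to $A$. It follows that
$$\max\{|\widehat{\mathbb Z}_r|,\hat\lambda_r\}\le|\widehat{\mathbb Z}'_r|\le8\,w_j(A)\,2^r.$$
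Lemma 7 gives $\pi(K_A\cap W)\lesssim\sqrt{|K_A|w_j(A)/n}$.

Apply (20) to $K=\bigcup_A(K_A\cap W)$, use (17) and the subadditivity of $\pi$, and take the infimum over $\mathcal P$ and the sets $K_A$. We obtain
$$\mathcal L_j\lesssim U_j+\|\tilde y_{j,\cdot}-y_{j,\cdot}\|_1+e_n+C\varepsilon_1^\zeta.\tag{21}$$

This bound also holds if $\widehat J_1<j\le J$. In that case each $I_{j,k}$ contains at most one observation, so $\hat v_k\le1/n$. By (18), $v_k\le\varepsilon_1$ for all $k$, and (16) applies to the whole of $\mathcal L_j$.

*Step 2: the centring error.* As $N_k$ is binomial and $|y_k|\lesssim v_k\le P_k$,
$$\mathbb E|\tilde y_k-y_k|\le|y_k|\min\{2,(nP_k)^{-1/2}\}\lesssim\min\big\{|y_k|,\sqrt{v_k/n}\big\}.$$
For a finite $K\subset A$, the Cauchy–Schwarz inequality gives $\sum_{k\in K}\sqrt{v_k}\le\sqrt{|K|w_j(A)}$. Hence $\mathbb E\|\tilde y_{j,\cdot}-y_{j,\cdot}\|_1\lesssim U_j$. Since $J(e_n+\varepsilon_1^\zeta)$ is negligible, (21) yields
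$$\mathbb E\Big[\mathbf 1_\Omega\sum_{j=\widehat J_0}^J\mathcal L_j\Big]\lesssim\sum_{|j|\le J}U_j+\omega_n.$$

*Step 3: the two ends of the expansion.* By Lemma 6, $v_{j,k}\le C2^{-j\delta'}$ for all $k$, and hence $\|y_{j,\cdot}\|_1\le C2^{-j\delta'\zeta}$. On $\Omega$ we therefore have $\sum_{j>J}\mathcal L_j\le C2^{-J\delta'\zeta}$, which is negligible.

Almost surely, $\hat q_{j,\cdot}$ and $q_{j,\cdot}$ are probability vectors for every $j$. On $\Omega$, the vector $\hat q_{\widehat J_0,\cdot}$ has at most $\varrho\log((J+1)n)$ non-zero entries. So
$$\sum_k|\hat q_{\widehat J_0,k}-q_{\widehat J_0,k}|=2\sum_k(\hat q_{\widehat J_0,k}-q_{\widehat J_0,k})_+\le2\Big(\varrho\log((J+1)n)\sum_{j=-J}^0\sum_k(\hat q_{j,k}-q_{j,k})^2\Big)^{1/2}.$$
The double sum has expectation at most $(J+1)/n$. The expectation of the right-hand side is thus negligible.

*Step 4: the complement of $\Omega$.* Let $u\ge0$ be an integer. If $\widehat J_1>u$, two observations are less than $L2^{1-u}$ apart. By Lemma 6, this has probability at most $Cn^22^{-u\delta'}$.

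If $\widehat J_0<-u$, the sample meets more than two dyadic intervals of length $2^u$, because $\varrho\log n\ge2$. Some observation then satisfies $d(X_i)\ge(2^u-(b-a))/2$. By Lemma 4, this has probability at most $Cn2^{-u(1-\theta)/\theta}$.

As $J=\lfloor\log^2n\rfloor$, these two bounds give $\mathbb E[(1+\widehat J)\mathbf 1_{\widehat J>J}]=O(1/n)$. By (3) and (6), $\|f-\hat f\|_1\lesssim1+\widehat J$. Therefore
$$\mathbb E\big[\|f-\hat f\|_1\mathbf 1_{\Omega^c}\big]\lesssim(1+J)\sum_{|j|\le J}\mathbb P(\Omega_j^c)+O(1/n)=O(J^2/n).$$
This is negligible, and the proposition is proved. ∎
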